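\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\sel}[1]{{\textstyle\bigvee} #1.\,}
\newcommand{\iter}{{*}}
\newcommand{\then}{\mathbin{;}}
\newcommand{\cpar}{\mathbin{\|}}
\newcommand{\ins}[1]{\underline{#1}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\enc}[1]{\langle #1 \rangle}
\newcommand{\st}{\mathrm{st}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}

\title{Decidable and Undecidable Algebras for Linked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
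Horne and Sassone proposed an algebra for rewriting Linked Data queries, and verified it against a process calculus with select quantifiers, iteration and continuations. This work asks whether such an algebra can be decided and completed. For the original algebra the answer is negative in a strong sense. Derivability from its finitary laws is undecidable, and so is every extension which is sound for bisimilarity or for contextual equivalence. The answer becomes positive for a finer equivalence which counts answers, where the copies of an iterated query are unordered. Three results are proven for safe (range-restricted) processes without blank nodes. Counted bisimilarity coincides with counted contextual equivalence. It is axiomatised by finitely many equation schemes, relative to the first-order theory of the constraints, with no induction rule. For quantifier-free constraints, it is decidable exactly when satisfiability of constraints is decidable. Iteration and continuations may be nested to any depth.
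\end{abstract}

\section{Introduction}

A query over Linked Data is usually rewritten before it is evaluated, for instance so that its parts can be sent to different servers. An optimiser therefore needs to know which rewrites preserve behaviour. Ideally there is a short list of laws from which every correct rewrite follows, together with an algorithm which tells whether two queries are interchangeable.

Horne and Sassone~\cite{HS} approach this problem through a process calculus which models the core of SPARQL. A query reads several stored triples in one atomic step, and passes what it discovers to a continuation. They prove that queries, up to bisimulation, form a commutative Kleene algebra with tests and select quantifiers. Their results are soundness results. Completeness and decidability of the algebra are not addressed, and completeness of bisimulation for contextual equivalence is said to require a larger calculus. They also identify the source of difficulty: nested iterations cannot be flattened across a select.

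The first result of this work is that the difficulty cannot be overcome by adding laws. The finitary algebra of~\cite{HS} is itself undecidable, and it remains undecidable however it is soundly extended. This is stronger than undecidability of bisimilarity, which would leave room for an optimiser that decides the verified laws alone. Without select these laws are decidable~\cite{Conway,Brunet}.

Some law must therefore be given up. A natural candidate is idempotence of choice, since SPARQL returns multisets of solutions and its \texttt{UNION} is not idempotent~\cite{SPARQL}. This work keeps the transitions of the calculus, but records how many answers give rise to each. Idempotence is then lost, along with the unfolding law for iteration. The rewrite which~\cite{HS} uses to distribute a query survives.

The second group of results is that counting gives full abstraction, a complete equational algebra and a decision procedure, the last two relative to the constraint language. These results have two restrictions. Processes have no blank node quantifiers. They are also \emph{safe}: every selected value is read from a triple, and every copy of an iterated query reads some triple. Safety keeps the counts finite. The undecidability result already holds under both restrictions, so decidability is due to counting.

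For queries without iteration, the benefit of counting is well known. Bag equivalence of conjunctive queries is isomorphism~\cite{Lovasz,CV}. Equivalence remains decidable with unions and order comparisons~\cite{CNS}, and the laws of sums and products are complete~\cite{SPORES}. Conjunctive queries which build nested collections are treated in~\cite{DeHaan}. In the present calculus, one answer may divide unboundedly many triples among nested copies of a query, without recording the division in its result. It may also start unboundedly many processes, which are compared only up to bisimilarity.

Section~\ref{sec:syntax} recalls the calculus and defines answers. Section~\ref{sec:undec} proves that the original algebra and its sound extensions are undecidable. Section~\ref{sec:bisim} introduces counted bisimulation and represents processes by power series. Section~\ref{sec:algebra} presents the counted algebra, and proves full abstraction, decidability and completeness.

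\section{A syntax and semantics for counted answers}
\label{sec:syntax}

The syntax is that of~\cite{HS} without blank nodes. The semantics is arranged so that different ways of answering a query can be told apart.

\subsection{A syntax for safe processes}

Names and literals are both called \emph{values}. The values, which include infinitely many names, form the domain of a countable structure $\mathfrak S$. Every value is available as a constant. A \emph{triple} $C$ consists of three values or variables. A \emph{constraint} $\phi$ is a first-order formula over $\mathfrak S$ with equality. True and false are written $1$ and $0$. Queries and processes are as follows.
\[
U ::= C \mid \phi \mid U\oplus U \mid U\otimes U \mid \sel{a}U \mid \iter U \mid U\then P
\qquad\qquad
P ::= \bot \mid P\cpar P \mid U \mid \ins{C}
\]
The query constructs are ask, filter, choice, tensor, select, iteration and then. The process $\ins C$ is a stored triple. One select quantifier suffices, since a constraint can test the sort of a value. Bound variables are renamed freely, and $(\cpar,\bot)$ is treated as a commutative monoid.

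\paragraph{Aliases.}
A finite set $\beta$ of alias assumptions generates a preorder $\sqsubseteq$ on values, which is extended pointwise to triples. Write $\doteq$ for the induced equivalence, and $\TT$ for the poset of closed triples modulo $\doteq$. A value which does not occur in $\beta$ is related only to itself. Hence $\sqsubseteq$ and $\doteq$ are defined by quantifier-free constraints.

\paragraph{Safety.}
A \emph{branch} of a query is a list of asks, defined as follows. The ask $C$ has one branch, consisting of $C$. The constraint $0$ has no branch. Any other constraint, and any iteration, has one empty branch. The branches of $U\oplus V$ are those of $U$ and those of $V$. A branch of $U\otimes V$ joins a branch of $U$ with a branch of $V$. The branches of $\sel{a}U$ and $U\then P$ are those of $U$.

\begin{definition}[Safety]
A term is safe if, for each subterm $\sel{a}U$, every branch of $U$ mentions $a$, and, for each subterm $\iter U$, every branch of $U$ is nonempty.
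\end{definition}

For instance, the following query, which~\cite{HS} uses to illustrate nested iteration, is safe whenever $P$ and $Q$ are.
\[
\iter\sel{a}\sel{n}\Bigl(\bigl((a\ \mathit{name}\ n)\then P\bigr)\otimes \iter\sel{e}\bigl((a\ \mathit{email}\ e)\then Q\bigr)\Bigr)
\]

\subsection{Answers, transitions and reductions}

A \emph{resource} is a finite set $I$ of occurrences, each marked with an element of $\TT$. An \emph{answer} to a closed safe query on $I$ uses every occurrence exactly once, and has a \emph{continuation}.
\begin{itemize}
\item The ask $C$ has one answer if $I$ is a single occurrence with mark $t\sqsubseteq C$, and none otherwise. The filter $\phi$ has one answer if $I$ is empty and $\phi$ holds, and none otherwise. The continuation is $\bot$.
\item The answers to $U\oplus V$ are the disjoint union of the answers to $U$ and to $V$.
\item An answer to $U\otimes V$ is a division $I=I_1\uplus I_2$, with an answer to $U$ on $I_1$ and an answer to $V$ on $I_2$. The continuations are composed in parallel.
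\item An answer to $\sel{a}U$ is a value $v$ with an answer to $U\{v/a\}$.
\item An answer to $\iter U$ is an unordered partition of $I$ into nonempty blocks, with an answer to $U$ on each block. The continuations are composed in parallel.
\item An answer to $U\then P$ is an answer to $U$, with $P$ added to the continuation.
\end{itemize}
By safety, a selected value lies above an entry of some mark. Hence there are finitely many answers on each resource. A multiset $E$ over $\TT$ is a \emph{label} of $U$ if $U$ has an answer on a resource with marks $E$. The body of a safe iteration has no answer on the empty resource. So, when multiplicities are forgotten, labels and continuations are those of the labelled transitions for queries in~\cite{HS}.

A closed process is a parallel composition of stored triples and queries. Its \emph{store} $\st(P)$ is the multiset over $\TT$ given by its stored triples. For each finite multiset $E$, fix a resource with marks $E$. An \emph{$E$-transition} of $P$ is a choice of one of its parallel queries, with an answer on that resource. The \emph{result} is $P$ with the query replaced by the continuation. A \emph{reduction} is defined likewise, except that the resource is any subset of the occurrences of stored triples in $P$. Stored triples persist.

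For example, let $U=\sel{c}((c\ \mathit{is}\ \mathit{busy})\then P)$, and suppose that two matching triples are stored. Then $\iter U$ has four reductions, one for each subset of the store. The query $1\oplus(U\otimes\iter U)$ has five, since it reads both triples in two ways. The original semantics identifies these queries.

\section{Undecidability of the idempotent algebra}
\label{sec:undec}

In this section answers are not counted, and $\beta$ is empty. Bisimilarity and contextual equivalence are those of~\cite{HS}. The latter is the greatest symmetric relation which is closed under contexts and matches each reduction by a reduction with a related result.

The \emph{idempotent algebra} consists of the following finitary laws of~\cite[Section 4.2]{HS}, used in any context. Queries form a commutative idempotent semiring, where $U\le V$ abbreviates $U\oplus V=V$. Selects commute and distribute over choice, and $(\sel{a}U)\otimes V=\sel{a}(U\otimes V)$ when $a$ is not free in $V$. Iteration obeys the rules of Kozen~\cite{Kozen}:
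\[
\iter U=1\oplus(U\otimes\iter U),
\qquad\qquad
\text{if } U\oplus(V\otimes W)\le W \text{ then } \iter V\otimes U\le W .
\]

Two classical facts are used. The subsets of $\mathbb N^k$ definable in Presburger arithmetic are effectively the semilinear sets, which are the commutative images of regular expressions~\cite{GS}. By the theorem of Redko and Pilling, every inclusion between the commutative images of two regular expressions is derivable from the semiring and iteration laws above~\cite{Conway,Brunet}.

\subsection{Queries for semilinear sets}

Fix distinct names $m,s,k,d$. Write $\lceil C\rceil$ for $C\then\ins C$, which reads a triple and stores a copy. Define the following queries.
\begin{gather*}
\mathsf m(b)=\lceil b\ m\ m\rceil \qquad
\mathsf s(b)=\lceil b\ s\ s\rceil \qquad
\mathsf k(b)=\lceil b\ k\ k\rceil \qquad
\mathsf d=\lceil d\ d\ d\rceil
\\[4pt]
B=\sel{b}\bigl(\mathsf m(b)\otimes\mathsf s(b)\otimes\mathsf d\otimes\iter(\mathsf s(b)\otimes\mathsf d)\otimes\iter\mathsf k(b)\bigr)
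\qquad
Z=\sel{b}\bigl(\mathsf m(b)\otimes\iter\mathsf s(b)\otimes\iter\mathsf k(b)\bigr)
\end{gather*}
A \emph{cell} is a pair of a \emph{weight} $w\ge1$ and a \emph{content} $n\ge0$. It is represented at a name $b$ by one triple $(b\ m\ m)$, $w$ copies each of $(b\ s\ s)$ and $(d\ d\ d)$, and $n$ copies of $(b\ k\ k)$. Thus $B$ reads a cell. The query $Z$ reads a cell but leaves its $d$ triples, so that the total weight of many cells can be measured.

A \emph{state} $(r;w_1,n_1,\dots,w_j,n_j)$ consists of a \emph{remainder} $r\in\mathbb N$ and $j$ cells. For a semilinear set $L$ of states with $j$ cells, define
\[
\enc L=\iter Z\otimes\sel{b_1}\cdots\sel{b_j}\bigl(\mathsf m(b_1)\otimes\dots\otimes\mathsf m(b_j)\otimes e_L\bigr).
\]
Here $e_L$ is a regular expression for $L$, in which $\mathsf d$ counts $r$, $\mathsf s(b_i)\otimes\mathsf d$ counts $w_i$, and $\mathsf k(b_i)$ counts $n_i$. It is written using bases and nonzero periods, so $\enc L$ is safe.

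Three operations on states are used. Cells may be \emph{permuted}. A cell is \emph{dropped} by deleting it. A cell is \emph{absorbed} by deleting it and adding its weight to the remainder. The following lemma turns reasoning about states into derivations.

\begin{lemma}[Derivations from states]
\label{lem:states}
Let $L$, $K_1,\dots,K_p$ and $K'_1,\dots,K'_q$ be semilinear sets of states. Suppose that each state of $L$ can be taken into some $K_i$ by permuting and absorbing, or into some $K'_i$ by permuting, absorbing and dropping. Then the idempotent algebra derives
\[
\enc L\le\bigoplus_i\enc{K_i}\oplus\bigoplus_i\bigl(\enc{K'_i}\otimes\iter B\bigr).
\]
\end{lemma}

\begin{proof}
By the Redko--Pilling theorem and distributivity, $L\subseteq L_1\cup L_2$ yields $\enc L\le\enc{L_1}\oplus\enc{L_2}$. There are finitely many composite operations on $L$, and each is a linear map. So $L$ can be split into semilinear parts, each taken by one composite into one target. It remains to compare $\enc L$ with $\enc{L'}$, where $L'$ is the image of $L$ under a single operation.

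For a permutation, $\enc L=\enc{L'}$, since selects commute. Suppose that the last cell is dropped. Then $L$ is contained in the set of all extensions of states of $L'$ by one cell. The query for that set equals $\enc{L'}\otimes B$, by moving a select across a tensor. Hence $\enc L\le\enc{L'}\otimes B$, and every power of $B$ is below $\iter B$.

Suppose that the last cell is absorbed. The Redko--Pilling theorem gives $e_L\le e_{L'}\otimes\iter\mathsf s(b_j)\otimes\iter\mathsf k(b_j)$. Narrowing the scope of $b_j$ gives $\enc L\le\enc{L'}\otimes Z$. This is below $\enc{L'}$, since $Z\otimes\iter Z\le\iter Z$.
\end{proof}

\subsection{Derivations from computations}

Consider deterministic two-counter machines, which may accept, reject or run forever. No decidable set contains all accepting machines and no rejecting machine. Following Minsky~\cite{Minsky}, code the configuration with control state $q<h$ and counters $i,j$ as $q+h\,2^i3^j$, where $h$ is the number of control states. The successor function then extends to a Presburger definable function $\nxt$. The accepting and the rejecting configurations are also Presburger definable. Let $c_0$ be the initial configuration.

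Inseparability has been used in this way for Kleene algebra with partial commutativity~\cite{Kuznetsov,AZG}. Those encodings rely on the order of letters, which is absent here. Instead, the configurations of a run are given geometrically decreasing weights. The total weight forces each successor to be present, and the induction rule can keep track of any fixed number of the heaviest cells.

\begin{theorem}[Inseparability]
\label{thm:insep}
From a machine one can compute a safe query $V$, with no constraints other than $0$ and $1$, such that the following hold. If the machine accepts, then $\iter B\le V$ is derivable in the idempotent algebra. If the machine rejects, then $\iter B$ has a label which $V$ lacks.
\end{theorem}

\begin{proof}
Define three semilinear sets of faulty states.
\begin{align*}
L_0&=\{(r;w,n) : w\ge2r,\text{ and not }(w=3r+1\text{ and }n=c_0)\}\\
L_1&=\{(r;w,n) : (w<2r\text{ and }r<2w),\text{ or }n\text{ accepts, or }(w=1\text{ and }n\text{ does not reject})\}\\
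L_2&=\{(r;w,n,w',n') : w'<w\le6w',\text{ and not }(w=4w'\text{ and }n'=\nxt(n))\}
\end{align*}
Let $F=(\enc{L_1}\oplus\enc{L_2})\otimes\iter B$ and $V=\iter Z\oplus\enc{L_0}\oplus F$.

\emph{Rejection.} Let $c_0,\dots,c_\ell$ be a rejecting run. Let $E$ represent the cells $(4^{\ell-i},c_i)$ at distinct names. Then $E$ is a label of $\iter B$. It is not a label of $\iter Z$, which reads no $d$ triple.

Consider an answer on $E$ to another summand of $V$. Each use of a select reads the unique $m$ triple of its name. So each name is selected exactly once, and that use of the select reads all of its $s$ and $k$ triples. The cells of the state matched by $e_{L_i}$ are therefore distinct cells of $E$. Counting $d$ triples shows that the remainder is the total weight of the cells read by $Z$.

For $L_0$, the remainder is the weight of all other cells. So $w\ge2r$ holds only for the heaviest cell, which has $w=3r+1$ and content $c_0$. For $L_1$, the remainder is the weight of some other cells, so $r\ge4w$ or $3r<w$. No content accepts, and the cell of weight $1$ rejects. For $L_2$, the inequality $w'<w\le6w'$ holds only for consecutive cells. In no case is the state faulty, so $E$ is not a label of $V$.

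\emph{Acceptance.} Let $c_0,\dots,c_{t-1}$ be an accepting run. For $j<t$, let $H_j$ be the set of states with $j$ cells and remainder $0$. Let $H_t$ be the set of states with $t$ cells, each of weight at least $2r$. Put $W=\enc{H_0}\oplus\dots\oplus\enc{H_t}\oplus F$. The derivation has two steps, $\iter B\le W$ and $W\le V$.

For the first step, $1\le\enc{H_0}$ and $B\otimes F\le F$. Also $B\otimes\enc{H_j}\le\enc{H_{j+1}}$ for $j<t$. The query $B\otimes\enc{H_t}$ equals $\enc L$, where $L$ extends the states of $H_t$ by one cell. Sort a state of $L$ so that $w_1\ge\dots\ge w_{t+1}$. Then $w_t\ge2r$. Absorbing the last cell gives the remainder
\[
r'=r+w_{t+1}\le\tfrac32w_t<2w_t .
\]
If $w_t\ge2r'$ then the new state is in $H_t$. Otherwise, dropping the first $t-1$ cells gives a state in $L_1$. By Lemma~\ref{lem:states}, $B\otimes\enc{H_t}\le W$. Hence $1\oplus(B\otimes W)\le W$, and the induction rule gives $\iter B\le W$.

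For the second step, $\enc{H_0}=\iter Z$. By Lemma~\ref{lem:states}, it suffices to show that each state of $H_j$, for $1\le j\le t$, can be taken into $L_0$ without dropping, or into $L_1$ or $L_2$. Suppose that some state cannot. Sort it so that $w_1\ge\dots\ge w_j$, and let $r_i=r+w_{i+1}+\dots+w_j$. Then $(r_1;w_1,n_1)\notin L_0$, no $(r_i;w_i,n_i)$ is in $L_1$, and no two cells form a state in $L_2$.

First, $w_i\ge2r_i$ for every $i$. This holds for $i=j$ by the definition of $H_j$. If it holds for $i+1$, then
\begin{equation}
\label{eq:rest}
w_{i+1}\le r_i=w_{i+1}+r_{i+1}\le\tfrac32w_{i+1} .
\end{equation}
So $r_i<2w_i$, and avoiding $L_1$ gives $w_i\ge2r_i$.

Avoiding $L_0$ now gives $w_1=3r_1+1$ and $n_1=c_0$. Assume that $w_i=3r_i+1$ and $n_i=c_{i-1}$. Since $L_1$ is avoided, $n_i$ does not accept, so $i<t$. Since $n_i$ does not reject, $w_i>1$, so $r_i>0$. Hence $i<j$, for $i=j<t$ would give $r_i=0$. By~\eqref{eq:rest}, $w_{i+1}<w_i\le6w_{i+1}$. Avoiding $L_2$ gives $w_i=4w_{i+1}$ and $n_{i+1}=c_i$, and then
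\[
3r_{i+1}+1=w_i-3w_{i+1}=w_{i+1} .
\]
The assumption thus passes from $i$ to $i+1$ forever, although there are only $j$ cells.
\end{proof}

The theorem applies to all sound extensions of the algebra at once.

\begin{corollary}[No sound extension is decidable]
\label{cor:undec}
Let $\mathcal T$ be a set of equations which contains those derivable in the idempotent algebra, and is sound for bisimilarity or for contextual equivalence. Then $\mathcal T$ is undecidable. If $\mathcal T$ is recursively enumerable, then it omits some pair of bisimilar queries. Both claims hold already for safe queries whose only constraints are $0$ and $1$.
\end{corollary}

\begin{proof}
For the queries $\iter B\oplus V$ and $V$, the continuation of an answer is a stored copy of its label. So if they have the same labels, then they are bisimilar.

Suppose instead that $E$ is a label of $\iter B$ but not of $V$. The queries are not bisimilar. In parallel with the store $E$, the first reduces to the store $E+E$. The second reduces only to stores $E+E'$ with $E'$ strictly contained in $E$. A tensor of asks for $E+E$ reduces with the former store but not with the latter. So the queries are not contextually equivalent either.

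Hence the machines for which $\iter B\oplus V=V$ lies in $\mathcal T$ include all accepting machines and no rejecting machine. This set is undecidable. If $\mathcal T$ were enumerable and contained all bisimilar pairs, the set could be decided by searching at the same time for the equation in $\mathcal T$ and for a label missing from $V$.
\end{proof}

\section{A bisimulation which counts answers}
\label{sec:bisim}

From now on all terms are safe, and $\beta$ is any finite set of aliases.

\subsection{Counted bisimulation}

Transitions are matched one to one. This is the form, for integer weights, of the bisimulation of Larsen and Skou~\cite{LS}.

\begin{definition}[Counted bisimulation]
A relation on closed processes is a counted bisimulation if related processes have the same store and, for every $E$, there is a bijection between their $E$-transitions under which the results are related. Counted bisimilarity, written $\approx$, is the greatest counted bisimulation.
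\end{definition}

\begin{definition}[Counted contextual equivalence]
Counted contextual equivalence, written $\cong$, is the greatest relation on closed processes such that $P\cong Q$ implies the following. There is a bijection between the reductions of $P$ and of $Q$ under which the results are related, and $P\cpar R\cong Q\cpar R$ for every closed $R$.
\end{definition}

Both relations are equivalences. Open terms are related when they are related under every assignment of values to their free variables.

Counted bisimilarity refines the bisimilarity of~\cite{HS}, where the par context rule is read as applying to all labels. Indeed, the outputs of a process are determined by its store. Every other labelled transition is an $E$-transition with part of $E$ supplied by the store.

The next lemma allows continuations to be used as coefficients. Cancellation laws for parallel composition are familiar from Milner and Moller~\cite{MM}. Counting gives a short proof which needs no bound on the length of runs.

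\begin{lemma}[Cancellation]
\label{lem:cancel}
The $\approx$-classes $[P]$ form a commutative monoid $M$ under parallel composition. In $M$, $pr=qr$ implies $p=q$, and $p^k=q^k$ with $k\ge1$ implies $p=q$. Hence the monoid algebra $A=\mathbb Q[M]$ is an integral domain.
\end{lemma}

\begin{proof}
The pairs $(P\cpar R,Q\cpar R)$ with $P\approx Q$ form a counted bisimulation, so $M$ is well defined. Let $\delta_E[P]\in\mathbb N[M]$ be the sum of the classes of the results of the $E$-transitions of $P$. A transition uses one query, so $\delta_E(pq)=q\,\delta_Ep+p\,\delta_Eq$.

Suppose that $pr=qr$. Then $p$ and $q$ have the same store. Applying $\delta_E$ to $pr^2=qr^2$ gives
\[
r^2\delta_Ep+2pr\,\delta_Er=r^2\delta_Eq+2qr\,\delta_Er .
\]
The second terms are equal, so $r^2\delta_Ep=r^2\delta_Eq$. Thus the results $p'$ of $p$ and $q'$ of $q$ can be paired so that $p'r^2=q'r^2$. The relation ``$pr=qr$ for some $r$'' is therefore a counted bisimulation, and $p=q$.

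Suppose that $p^k=q^k$. The stores again agree, and applying $\delta_E$ gives $p^{k-1}\delta_Ep=q^{k-1}\delta_Eq$. So the results can be paired with $p^{k-1}p'=q^{k-1}q'$. Taking $k$th powers and cancelling gives $p'^k=q'^k$. The relation $p^k=q^k$ is therefore a counted bisimulation too.

It follows that $M$ embeds in a torsion-free abelian group. Such a group can be totally ordered, and comparing leading terms shows that $A$ has no zero divisors.
\end{proof}

\subsection{A power series for each process}

Take a variable $x_t$ for each $t\in\TT$. For a multiset $E$, write $x^E=\prod_tx_t^{E(t)}$ and $E!=\prod_tE(t)!$. The transitions of a closed process are collected in a formal power series over $A$:
\[
\sem P=\sum_E\delta_E[P]\,\frac{x^E}{E!} .
\]
For a closed triple $C$, let $y_C=\sum_{t\sqsubseteq C}x_t$. The rules below are the usual rules for exponential generating functions~\cite{Joyal}. In particular, iteration is the exponential function.

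\begin{lemma}[Compositionality]
\label{lem:series}
For closed processes, $P\approx Q$ if and only if $\st(P)=\st(Q)$ and $\sem P=\sem Q$. The series $\sem\phi$ is the truth value of $\phi$, and the following hold.
\begin{gather*}
\sem C=y_C\qquad
\sem{U\oplus V}=\sem U+\sem V\qquad
\sem{U\otimes V}=\sem U\sem V\qquad
\sem{\sel aU}=\sum_v\sem{U\{v/a\}}\\
\sem{\iter U}=\exp\sem U\qquad
\sem{U\then P}=[P]\sem U\qquad
\sem{P\cpar Q}=[Q]\sem P+[P]\sem Q\qquad
\sem{\ins C}=\sem\bot=0
\end{gather*}
Hence $\approx$ is a congruence on safe terms.
\end{lemma}

\begin{proof}
The first claim says that $\approx$ is a fixed point of its defining condition. For tensor, a resource with marks $E+F$ has $(E+F)!/(E!\,F!)$ divisions into parts with marks $E$ and $F$. For iteration, $\sem U$ has no constant term. So $\sem U^n$ counts answers on ordered partitions into $n$ nonempty blocks, and each unordered partition arises $n!$ times. The sum for select is finite at each monomial, by safety. The other equations restate the definitions. Congruence follows, since the store and series of a term are determined by the classes of the instances of its parts.
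\end{proof}

The series of a query determines much of its syntax, because distinct exponentials are linearly independent. This is a classical property of exponential polynomials; see van den Dries~\cite{vdD}. A proof over the domain $A$ is included.

Fix a finite list $x$ of variables, and put $\GG_{-1}=\{0\}$. For $h\ge0$, let $\EE_h$ be the $A[x]$-span of the series $e^g$ with $g\in\GG_{h-1}$. Let $\GG_h$ consist of the members of $\EE_h$ with zero constant term. The $\EE_h$ form an increasing chain of domains, closed under partial derivatives and under setting a variable to zero. Let $\GG=\bigcup_h\GG_h$.

\begin{lemma}[Independence of exponentials]
\label{lem:indep}
The series $e^g$, for $g\in\GG$, are linearly independent over $A[x]$.
\end{lemma}

\begin{proof}
It suffices to prove the following for each $h\ge0$: exponentials of members of $\GG_h$ which are distinct modulo $\GG_{h-1}$ are linearly independent over $\EE_h$. The lemma then follows by grouping a relation into cosets, one level at a time.

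Use induction on $h$. Take a shortest nontrivial relation $\sum_ic_ie^{g_i}=0$. It has at least two terms, and one may assume that $g_1=0$. Then $g=g_2$ is not in $\GG_{h-1}$. Dividing by $c_1$ and applying a partial derivative $\partial$ gives a shorter relation, whose coefficients must vanish. So, for every $\partial$,
\[
c_1c_2\,\partial g=c_2\,\partial c_1-c_1\,\partial c_2 .
\]
If $h=0$, comparing degrees of polynomials gives $\partial g=0$. Hence $g=0$, a contradiction.

If $h>0$, the induction hypothesis gives a grading $\EE_h=\bigoplus_\gamma\EE_{h-1}e^\gamma$, where $\gamma$ ranges over $\GG_{h-1}/\GG_{h-2}$. Each $\partial$ preserves this grading. The grading group is a rational vector space, so it can be totally ordered. Comparing the highest and the lowest degrees in the displayed equation shows that $\partial g$ lies in degree zero. So each component of $g$ of nonzero degree is killed by every $\partial$. Such a component is a constant, and must vanish since constants have degree zero. Thus $g\in\GG_{h-1}$, a contradiction.
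\end{proof}

\section{An algebra for counted answers}
\label{sec:algebra}

The \emph{counted algebra} is given in Fig.~\ref{fig:laws}. Its only rules are those of equational reasoning in context, and every equation in a derivation relates safe terms. Each law is sound for $\approx$, by Lemma~\ref{lem:series}.

\begin{figure}[t]
\[
\begin{array}{ll}
\text{Semiring} & (\oplus,\otimes,0,1)\text{ is a commutative semiring}\\[5pt]
\text{Select} & \sel a0=0\qquad \sel a(U\oplus V)=(\sel aU)\oplus(\sel aV)\qquad \sel a\sel bU=\sel b\sel aU\\[2pt]
 & (\sel aU)\otimes V=\sel a(U\otimes V)\quad\text{if $a$ is not free in $V$}\\[5pt]
\text{Iteration} & \iter0=1\qquad \iter(U\oplus V)=\iter U\otimes\iter V\\[5pt]
\text{Then} & U\then P=U\otimes(1\then P)\qquad 1\then\bot=1\qquad (1\then P)\otimes(1\then Q)=1\then(P\cpar Q)\\[5pt]
\text{Par} & (\cpar,\bot)\text{ is a commutative monoid}\qquad \bot=0\qquad U\cpar V=(U\then V)\oplus(V\then U)\\[5pt]
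\text{Constraints} & \phi=\psi\quad\text{if }\mathfrak S\models\phi\leftrightarrow\psi\qquad \phi\otimes\psi=\phi\wedge\psi\qquad \phi\oplus\neg\phi=1\\[2pt]
 & \phi\otimes\iter U=\phi\otimes\iter(\phi\otimes U)\qquad \phi\then U=\phi\then(\phi\otimes U)\\[2pt]
 & \sel a\bigl((a=u)\otimes U\bigr)=U\{u/a\}\quad\text{if $u$ is a value or a variable other than $a$}\\[5pt]
\text{Aliases} & (C\doteq D)\otimes C=(C\doteq D)\otimes D\qquad (C\doteq D)\then\ins C=(C\doteq D)\then\ins D\\[2pt]
 & \ins C=\ins D\quad\text{if }\mathfrak S\models C\doteq D
\end{array}
\]
\caption{The laws of the counted algebra, over queries $U,V$ and processes $P,Q$.}
\label{fig:laws}
\end{figure}

For instance, the rewrite which~\cite{HS} proposes for distributing a query takes two steps:
\[
\iter\sel a(U\oplus V)=\iter\bigl((\sel aU)\oplus(\sel aV)\bigr)=(\iter\sel aU)\otimes(\iter\sel aV) .
\]

\subsection{Normal forms}

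A \emph{normal query} is a finite choice of \emph{clauses}, where the empty choice is $0$. A clause has the form
\[
\sel{\vec a}\bigl(\phi\otimes C_1\otimes\dots\otimes C_k\otimes\iter G\otimes(1\then(S\cpar W))\bigr).
\]
Here each variable of $\vec a$ occurs in some $C_i$, and $S$ is a parallel composition of stored triples. The queries $G$ and $W$ are normal, and every clause of $G$ has $k\ge1$. The \emph{depth} of $0$ is zero. The depth of any other normal query is one more than the greatest depth of a $G$ or $W$ in its clauses.

\begin{lemma}[Normalisation]
\label{lem:normal}
Every query is derivably equal to a normal query, and every process to some $S\cpar W$ with $W$ normal. These forms are computable.
\end{lemma}

\begin{proof}
First, a parallel composition $W\cpar W'$ of normal queries has a normal form, by induction on the sum of their depths. It equals $(W\then W')\oplus(W'\then W)$. In $W\then W'$, move $W'$ into the continuation of each clause. There it meets a query of smaller depth than $W$, so the induction hypothesis applies. The other summand is symmetric.

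Hence the tensor of two clauses equals a clause. The selects are moved outwards, the constraints are conjoined, the iterations are merged by $\iter G\otimes\iter G'=\iter(G\oplus G')$, and the continuations are composed in parallel.

Now use structural induction, distributing tensor and select over choice, and writing $U\then P$ as $U\otimes(1\then P)$. Missing parts of a clause are supplied by $1=\iter0=1\then\bot$ and $\bot=0$. The clauses obtained correspond to the branches of the query and have the same asks. So safety gives the side conditions on clauses.
\end{proof}

An \emph{instance} of a closed normal query is one of its clauses, with values for $\vec a$ which satisfy $\phi$. Its \emph{type} is $(F,[G],[S\cpar W])$ evaluated at those values, where $F$ is the multiset over $\TT$ given by $C_1,\dots,C_k$. Only finitely many instances have a given $F$. By Lemma~\ref{lem:cancel}, $S\cpar W\approx S'\cpar W'$ holds exactly when the stores agree and $W\approx W'$. By Lemma~\ref{lem:series},
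\begin{equation}
\label{eq:normal}
\sem U=\sum_{\text{instances}}y^F\,[S\cpar W]\,\exp\sem G .
\end{equation}

Call $T\subseteq\TT$ a \emph{window} if it is finite and contains every element comparable with one of its members. Since $\beta$ is finite, every finite set lies in a window. \emph{Restriction} to $T$ sets $x_t=0$ for $t\notin T$. It fixes $y_C$ for $C\in T$, and sends every other $y_C$ to zero. So restriction makes the sum~\eqref{eq:normal} finite. By induction on depth, the restricted exponents lie in $\GG$.

\begin{lemma}[Matching of instances]
\label{lem:match}
Two closed normal queries are counted bisimilar if and only if they have equally many instances of each type.
\end{lemma}

\begin{proof}
Sufficiency follows from~\eqref{eq:normal}. For necessity, fix $F$, and consider the finitely many instances of either query with this $F$. Choose a window $T$ which contains $F$, and on which their distinct series $\sem G$ remain distinct.

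The $y_C$ for $C\in T$ arise from the $x_t$ by a unitriangular substitution. So the products $y^{F'}p$, for multisets $F'$ over $T$ and $p\in M$, are linearly independent over $\mathbb Q$. By Lemma~\ref{lem:indep}, so are the products $y^{F'}p\,e^g$ for $g\in\GG$. By the choice of $T$, the coefficients with $F'=F$ in the restriction of~\eqref{eq:normal} are the numbers of instances of the types with first component $F$. These numbers therefore agree.
\end{proof}

\subsection{Comparison of the two equivalences}

A context cannot delete a stored triple, nor see which triples a query has read. Counting compensates for both limitations.

\begin{theorem}[Full abstraction]
\label{thm:fa}
For safe processes without blank nodes, $P\approx Q$ if and only if $P\cong Q$.
\end{theorem}

\begin{proof}
A reduction is a choice of stored occurrences, with some marks $E$, followed by an $E$-transition. So $\approx$ matches reductions bijectively. It is preserved by parallel composition, hence it is contained in $\cong$.

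For the converse, measure a pair of closed processes by the multiset of the sizes of their parallel queries. A transition lowers this measure in the multiset order, and stored triples do not affect it. Let $P\cong Q$, and assume the result for all pairs of smaller measure.

\emph{The stores agree.} Adding a closed ask $C$ to a process adds one reduction for each stored triple below $C$. These numbers agree for $P$ and $Q$. They determine the store, since each element of $\TT$ has finitely many elements below it. Call the common store $S_0$.

\emph{The series agree up to an operator.} Let $f=\sem P-\sem Q$. Write $\partial_t$ for the derivative in $x_t$, and $(1+\partial)^S$ for $\prod_t(1+\partial_t)^{S(t)}$. For any store $S$, the reductions of $P\cpar S$ and $Q\cpar S$ are paired with results $P'\cpar S\cong Q'\cpar S$. The induction hypothesis and cancellation give $P'\approx Q'$. Summing over all reductions,
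\[
0=\sum_E\prod_t\binom{S_0(t)+S(t)}{E(t)}\bigl(\delta_E[P]-\delta_E[Q]\bigr)=\bigl((1+\partial)^S(1+\partial)^{S_0}f\bigr)(0) .
\]
The operators $(1+\partial)^S$ span all polynomials in the $\partial_t$. Hence $(1+\partial)^{S_0}f=0$.

\emph{The operator can be removed.} Restrict all series to a window $T$ which contains $S_0$. Let $\mathcal P$ be the $A[x]$-span of the series $\exp\sem G$, where $G$ is closed and normal and has an ask in every clause. This is a ring, and it contains $f$ by Lemma~\ref{lem:normal} and~\eqref{eq:normal}. It is closed under each $\partial_t$, by induction on the depth of $G$.

Suppose that $h\in\mathcal P$ and $(1+\partial_t)h=0$, with $t\in T$. Then $e^{x_t}h$ does not depend on $x_t$, so $e^{x_t}h=h|_{x_t=0}$. The exponents on the right do not involve $x_t$. Those on the left have the form $x_t+\sem G$. They do involve $x_t$, since the coefficient of $x_t$ in $\sem G$ lies in $\mathbb N[M]$. By Lemma~\ref{lem:indep}, both sides vanish, so $h=0$.

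Thus each $1+\partial_t$ is injective on $\mathcal P$, and $f$ vanishes on every such window. Hence $f=0$ and $P\approx Q$.
\end{proof}

\subsection{Deciding equivalence}

The values for which two open terms are equivalent can be described by a constraint. This constraint plays the role of the most general condition in the symbolic bisimulations of Hennessy and Lin~\cite{HL}.

\begin{lemma}[Equivalence is a constraint]
\label{lem:define}
From terms $P$ and $Q$ with free variables $\vec z$, one can compute a constraint $\eq_{P,Q}(\vec z)$ which holds of exactly those values for which $P\approx Q$. If the constraints in $P$ and $Q$ are quantifier-free, then $\eq_{P,Q}$ is universal.
\end{lemma}

\begin{proof}
Equality of two multisets of triples modulo $\doteq$ is a quantifier-free condition. So, by normalisation and cancellation, it suffices to treat normal queries $U$ and $V$. Use induction on their greater depth. If neither has a clause, the formula is $1$.

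Take a clause of either query, with selected variables $\vec a$, and let $F$ be its multiset of asks. A \emph{candidate} is a clause of $U$ or $V$, with each selected variable replaced by an entry of these asks or by a value in $\beta$. There are finitely many candidates. For any values of $\vec z$ and $\vec a$, every instance with asks $F$ is denoted by a candidate, because each of its selected values is $\doteq$ to an entry of $F$. Boolean combinations of equalities and substituted constraints express that a candidate denotes such an instance, and that two candidates denote the same instance.

Form a disjunction over all sets of pairs of a candidate of $U$ and a candidate of $V$. Each disjunct says two things. Firstly, the pairs denote a bijection between the instances of $U$ and of $V$ with asks $F$. Secondly, paired candidates have equal stores $S$, equivalent queries $G$ and equivalent queries $W$. The last two conditions are given by the induction hypothesis.

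Quantify $\vec a$ universally, and take the conjunction over all clauses. By Lemma~\ref{lem:match}, this is the required formula. The inductively given formulas occur only under conjunction, disjunction and universal quantification, which gives the last claim.
\end{proof}

\begin{theorem}[Decidability]
\label{thm:decide}
For safe processes without blank nodes whose constraints are quantifier-free, $\approx$ is decidable if and only if satisfiability of quantifier-free constraints in $\mathfrak S$ is decidable. With arbitrary constraints, it is decidable if and only if the first-order theory of $\mathfrak S$, with its constants, is decidable.
\end{theorem}

\begin{proof}
To decide $P\approx Q$, test whether $\neg\,\eq_{P,Q}$ is satisfiable. In the first case this formula is existential. Conversely, $\phi(a_1,\dots,a_n)$ is unsatisfiable exactly when $\sel{\vec a}(\phi\otimes\bigotimes_i(a_i\ a_i\ a_i))\approx0$.
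\end{proof}

For example, the theorem covers filters built from equality, order and linear arithmetic. The assumption on constraints cannot be weakened, and nested iteration and continuations require no further assumption.

\subsection{Completeness of the algebra}

Lemma~\ref{lem:match} pairs instances one at a time, whereas a derivation must pair whole clauses. The proof below splits clauses by cases until a single matching instance determines a matching clause. Case analysis of this kind is used for name-passing calculi by Parrow and Sangiorgi~\cite{PS}.

\begin{theorem}[Completeness]
\label{thm:complete}
For safe processes without blank nodes, $P\approx Q$ if and only if $P=Q$ is derivable in the counted algebra. The derivation may use constraints with quantifiers.
\end{theorem}

\begin{proof}
Soundness was noted above. For completeness, normalise the processes to $S\cpar U$ and $S'\cpar V$. The stores agree when the free variables take distinct fresh values. So their triples can be paired with $\mathfrak S\models C\doteq D$, and $S=S'$ is derivable. By cancellation, $U\approx V$. It remains to derive $U=V$ for normal queries, by induction on their greater depth. Let $\vec z$ be their free variables, and let $K$ be the set of values in $U$, $V$ and $\beta$.

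\emph{Separating the selected values.} Let $a$ be a selected variable of a clause. Let $u$ be another selected variable of that clause, or a member of $\vec z$ or $K$. Split the clause by $(a=u)\oplus\neg(a=u)=1$, and eliminate $a$ from the first part. Repeating this ensures that each constraint forces the selected values to be distinct and to lie outside $\vec z$ and $K$. The depth does not increase.

For fixed values of $\vec z$, the selected values of an instance are now exactly the entries of $F$ outside $\vec z$ and $K$. So two instances of the same type select the same values, up to order.

\emph{Splitting into atoms.} For each $n$, rename the clauses with $n$ selected variables so that they select $\vec a=a_1,\dots,a_n$. Consider their bodies under all permutations of $\vec a$. Take the finite Boolean algebra of sets of tuples $(\vec z,\vec a)$ generated by the following formulas:
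\begin{itemize}
\item the constraints $\phi$ of these bodies;
\item the formulas $u\doteq u'$, for $u$ and $u'$ among $\vec a$, $\vec z$ and $K$;
\item the formulas $\eq_{G,G'}$ and $\eq_{W,W'}$, for each pair of these bodies.
\end{itemize}
Permutations of $\vec a$ permute the atoms of this algebra. Using the constraint laws, split each clause into clauses whose constraints are atoms, and discard unsatisfiable clauses.

\emph{Cancelling clauses.} If no clause remains, both queries are $0$. Otherwise take a clause, say of $U$, with atom $\theta$, and choose a point $(\vec w,\vec v)$ of $\theta$. At $\vec z=\vec w$, the values $\vec v$ give an instance of $U$. By Lemma~\ref{lem:match}, some clause of $V$ has an instance of the same type. Its values are a permutation of $\vec v$. After renaming and commuting selects, they are $\vec v$ itself. The constraint of this clause is then an atom which contains $(\vec w,\vec v)$, so it is equivalent to $\theta$.

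At this point the asks of the two clauses are paired by $\doteq$, and so are their stored triples. Also $\eq_{G,G'}$ and $\eq_{W,W'}$ hold there. Since $\theta$ is an atom, the same facts hold throughout $\theta$. Hence $\theta\otimes G\approx\theta\otimes G'$ and $\theta\otimes W\approx\theta\otimes W'$. Moving $\theta$ into the clauses makes these normal queries of smaller depth, so both equations are derivable. The constraint laws now give
\[
\theta\otimes\iter G=\theta\otimes\iter G'
\qquad\text{and}\qquad
\theta\then W=\theta\then W' .
\]
The alias laws deal with the asks and the stored triples. So the two clauses are derivably equal.

By soundness the two clauses have the same series for all values of $\vec z$. Removing them therefore leaves equivalent queries. Repeating this last step pairs off all the clauses.
\end{proof}

In the absence of constraints and aliases no side conditions on $\mathfrak S$ are needed, and iteration is governed by just two equations. This contrasts with Redko's theorem that regular expressions have no finite equational basis~\cite{Redko}. The proof follows the argument for conjunctive queries under bag semantics~\cite{Lovasz,CV,SPORES}.

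\begin{proposition}[Unique normal forms]
Let $\beta$ be empty, and consider safe processes without blank nodes whose only constraints are $0$ and $1$. The first five groups of laws in Fig.~\ref{fig:laws} are complete for $\approx$. Normal forms in which every clause has constraint $1$ are unique, up to renaming bound variables and reordering clauses, selects, asks and stored triples.
\end{proposition}

\begin{proof}
For these terms, Lemma~\ref{lem:normal} produces such normal forms using only those laws. Suppose that two such normal queries are equivalent when their free variables take distinct fresh values. It is shown by induction on depth that they are identical up to renaming and reordering.

Choose a clause, from either query, with the greatest number $n$ of selected variables. Give these variables $n$ further distinct fresh values. By Lemma~\ref{lem:match}, the other query has an instance of the same type. That instance must select all $n$ values, and it has at most $n$ variables. After renaming, the two clauses therefore have the same variables, asks and stored triples. The induction hypothesis applies to their queries $G$ and $W$. So the clauses are identical, and can be removed from both sides. Repeat until no clause remains. For processes, the stores agree and are removed by cancellation.
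\end{proof}

\section{Conclusion}

The algebra of~\cite{HS} was intended to let an optimiser rewrite Linked Data queries to normal forms. Its finitary laws are already strong enough to follow the run of a counter machine. Consequently no sound theory which includes them is decidable, and no such theory has computable canonical forms.

Counting answers gives a finer equivalence, whose equations remain valid for the original calculus. For safe processes without blank nodes, this equivalence has three descriptions which agree: by contexts, by bisimulation and by a finite list of equation schemes. It is decidable whenever the constraints permit. The proofs rest on two facts. Continuations generate an integral domain, and iteration is an exponential over that domain.

Some questions are left open. Blank nodes are not treated, since scope extrusion allows continuations to be compared under different renamings. Stores are multisets, as in the original calculus, and stores without duplicates would validate further laws. The complexity of the decision problem is not determined.

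\begin{thebibliography}{99}
\small

\bibitem{AZG} A. Azevedo de Amorim, C. Zhang \& M. Gaboardi (2025): \emph{Kleene algebra with commutativity conditions is undecidable}. In: CSL 2025.

\bibitem{Brunet} P. Brunet (2019): \emph{A note on commutative Kleene algebra}. arXiv:1910.14381.

\bibitem{CV} S. Chaudhuri \& M. Y. Vardi (1993): \emph{Optimization of real conjunctive queries}. In: PODS 1993.

\bibitem{CNS} S. Cohen, W. Nutt \& Y. Sagiv (2005): \emph{Equivalences among aggregate queries with negation}. ACM Transactions on Computational Logic 6(2). arXiv:cs/0210028.

\bibitem{Conway} J. H. Conway (1971): \emph{Regular Algebra and Finite Machines}. Chapman and Hall.

\bibitem{DeHaan} D. DeHaan (2009): \emph{Equivalence of nested queries with mixed semantics}. In: PODS 2009.

\bibitem{vdD} L. van den Dries (1984): \emph{Exponential rings, exponential polynomials and exponential functions}. Pacific Journal of Mathematics 113(1).

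\bibitem{GS} S. Ginsburg \& E. H. Spanier (1966): \emph{Semigroups, Presburger formulas, and languages}. Pacific Journal of Mathematics 16(2).

\bibitem{HL} M. Hennessy \& H. Lin (1995): \emph{Symbolic bisimulations}. Theoretical Computer Science 138(2).

\bibitem{HS} R. Horne \& V. Sassone (2011): \emph{A verified algebra for Linked Data}. In: FOCLASA 2011, EPTCS. arXiv:1108.0229.

\bibitem{Joyal} A. Joyal (1981): \emph{Une th\'eorie combinatoire des s\'eries formelles}. Advances in Mathematics 42(1).

\bibitem{Kozen} D. Kozen (1994): \emph{A completeness theorem for Kleene algebras and the algebra of regular events}. Information and Computation 110(2).

\bibitem{Kuznetsov} S. L. Kuznetsov (2023): \emph{On the complexity of reasoning in Kleene algebra with commutativity conditions}. In: ICTAC 2023.

\bibitem{LS} K. G. Larsen \& A. Skou (1991): \emph{Bisimulation through probabilistic testing}. Information and Computation 94(1).

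\bibitem{Lovasz} L. Lov\'asz (1967): \emph{Operations with structures}. Acta Mathematica Academiae Scientiarum Hungaricae 18.

\bibitem{MM} R. Milner \& F. Moller (1993): \emph{Unique decomposition of processes}. Theoretical Computer Science 107(2).

\bibitem{Minsky} M. L. Minsky (1967): \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem{PS} J. Parrow \& D. Sangiorgi (1995): \emph{Algebraic theories for name-passing calculi}. Information and Computation 120(2).

\bibitem{SPARQL} E. Prud'hommeaux \& A. Seaborne (2008): \emph{SPARQL Query Language for RDF}. W3C Recommendation.

\bibitem{Redko} V. N. Redko (1964): \emph{On defining relations for the algebra of regular events}. Ukrainskii Matematicheskii Zhurnal 16.

\bibitem{SPORES} Y. R. Wang, S. Hutchison, J. Leang, B. Howe \& D. Suciu (2020): \emph{SPORES: sum-product optimization via relational equality saturation for large scale linear algebra}. Proceedings of the VLDB Endowment 13. arXiv:2002.07951.

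\end{thebibliography}

\end{document}
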